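\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\upd}[1]{\langle U,#1\rangle}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Mv}{\mathit{Mv}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\sys}{\mathsf{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\lst}{\mathbf{V}}
\newcommand{\triple}[3]{\{#1\}\,#2\,\{#3\}}

\title{Labelling worlds and repairing axioms in the logic of agent updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{slk} extend dynamic epistemic logic with a \emph{sum-product update}, which adds and removes agents, and state that their proof system is sound and complete for transitive Kripke models.
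The soundness half of this theorem is false: one axiom fails in a model with three worlds.
We give a short proof of the completeness half, for every class of update frames, by labelling worlds with maximal consistent sets and updating the labels along with the model.
The proof uses no translation, complexity measure or bisimulation.
Soundness holds when the frames preserve transitivity.
For arbitrary frames we prove two corrected soundness and completeness theorems.
The first keeps the axioms, restricts one rule and omits a transitive closure from the update.
The second keeps the language and the semantics, and replaces the faulty half of the belief axioms by finitary induction rules.
\end{abstract}

\begin{quote}
\textit{Our life is frittered away by detail.} \citep{thoreau}
\end{quote}

\section{Introduction}\label{sec:intro}

In dynamic epistemic logic an action is described by a finite frame of events, and performing it turns one Kripke model into another \citep{bms98,dhk}.
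The \emph{agent-update frames} of \citet{slk} allow the action to change who the agents are.
A newcomer, such as a warden arriving at a dormitory, inherits possibilities from those who observe the arrival.
The resulting accessibility relations are then closed under transitivity.

Theorem~2 of that article states that a system of reduction axioms is sound and complete for transitive models.
\emph{This statement is false, so it cannot be proved as it stands.}
The axioms describe one step of the new relation, whereas the transitive closure allows any number of steps.
A warden with two observers already shows the difference.
When all frames are admitted, the system is even inconsistent.
To keep completeness from being vacuous, we therefore consider the system over an arbitrary class of frames.
With the usual duality of the two belief modalities understood, we prove the following, always for transitive models.

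\begin{itemize}
\item The original system is complete over every class of frames. It is also sound if the frames preserve transitivity (Theorem~\ref{thm:main}).
\item If the closure is omitted from the update and necessitation for updates is restricted, the original axioms are sound and complete over all frames (Theorem~\ref{thm:onestep}).
\item For the original language and semantics, a system with induction rules is sound and complete over all frames (Theorem~\ref{thm:full}). No reduction to update-free formulas exists in this setting.
\end{itemize}

The original article argues by reduction.
That method needs a translation into the update-free language, a proof that it terminates and yields provable equivalents, completeness of the base logic, and soundness to carry validity across the translation.
We replace these steps by one observation.
Label each world with a maximal consistent set, as in the canonical model.
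If $s$ has the label $\Gamma$, give the updated world $(s,u)$ the label $\{\phi\mid\upd{u}\phi\in\Gamma\}$.
The axioms say that this is again a correct labelling, so the truth lemma follows by induction on subformulas.
The whole argument consists of Lemmas~\ref{lem:shift} and~\ref{lem:truth}.
It shortens the reduction-free method of \citet{wangcao} and \citet{wangaucher}, whose auxiliary semantics and bisimulation are not needed.

Section~\ref{sec:background} recalls the logic and Section~\ref{sec:examples} gives the counterexamples.
Section~\ref{sec:main} contains the short proof, which yields the first two theorems.
Section~\ref{sec:full} proves the third by a longer, finite version of the same argument.
Earlier work is discussed in Section~\ref{sec:lit}.

\section{Background}\label{sec:background}

\subsection{Models and updates}

Fix a countably infinite set $\Ag$ of agents and a finite nonempty set $\mathit{Prop}$ of fluents.
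A \emph{Kripke model} $M=(S,(R_a)_{a\in\Ag},I)$ has worlds $S$, relations $R_a\subseteq S\times S$ and an interpretation $I:\mathit{Prop}\to 2^S$.
It is \emph{transitive} if every $R_a$ is.
An absent agent has the empty relation.
Only the agents occurring in a formula will affect its truth, so validity is the same if models must have finitely many agents present.

Formulas are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid P_a\phi\mid\upd{u}\phi\mid\dia{(U_1,u_1)\cup\dots\cup(U_k,u_k)}\phi ,
\]
where each $(U,u)$ is a frame, as defined next, with one of its events.
We abbreviate $\neg(\neg\phi\wedge\neg\psi)$ by $\phi\vee\psi$, $\neg P_a\neg\phi$ by $B_a\phi$, and $\neg\upd{u}\neg\phi$ by $[U,u]\phi$.
The update-free formulas form the language EL.
The preconditions of $U$ count as immediate subformulas of $\upd{u}\phi$, along with $\phi$.
The immediate subformulas of a union formula ($k\geq2$) are the $\dia{U_i,u_i}\phi$.
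All our results also hold for the language without unions, by omitting that case.

\begin{definition}[Agent-update frame]
A \emph{frame} $U$ has a finite set $E$ of events and relations $O_a,O_a^+,O_a^-$ on $E$ for each agent $a$, all but finitely many of them empty.
Each event $u$ has a precondition $\pre(u)$ in EL and a postcondition $\post(u):\mathit{Prop}\to\{\top,\bot,\mathit{no}\}$.
An agent $b$ is an \emph{observer} at $u$ if the set of $O_b$-successors of $u$ is $\{u\}$.
An agent $a$ is \emph{added} at $u$ if $u$ has an $O_a^+$-successor and no $O_a^-$-successor.
\end{definition}

An update produces three kinds of arrows.
To treat them together we use an extra index $\id$, where $R_\id$ is equality and $P_\id\phi$ is just $\phi$.
The finite set $\Mv_a(u)$ of \emph{moves} of $a$ at $u$ consists of the following pairs.
\begin{center}
\begin{tabular}{lll}
unforgotten: & $(a,v)$, & if $uO_av$ and not $uO_a^-v$;\\
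ascribed: & $(\id,v)$, & if $a$ is added at $u$ and $uO_a^+v$;\\
inherited: & $(b,u)$, & if $a$ is added at $u$ and $b$ is an observer at $u$.
\end{tabular}
\end{center}

\begin{definition}[Sum-product update]
The worlds of $M\circ U$ are the pairs $(s,u)$ with $M,s\models\pre(u)$.
A fluent $p$ holds at $(s,u)$ if $\post(u)(p)=\top$, or if $\post(u)(p)=\mathit{no}$ and $s\in I(p)$.
The relation of agent $a$ on these worlds is given by
\[
(s,u)\,Q_a\,(t,v)\quad\text{iff}\quad sR_bt\text{ for some $b$ with }(b,v)\in\Mv_a(u).
\]
The \emph{sum-product update} $M*U$ is obtained by replacing each $Q_a$ with its transitive closure.
A frame $U$ \emph{preserves transitivity} if $M\circ U$ is transitive whenever $M$ is.
\end{definition}

The model $M*U$ is that of \citet[Definition~8]{slk}, and $Q_a$ is their $Q_a^{unf}\cup Q_a^{asc}\cup Q_a^{inh}$.
Truth is defined as usual for fluents and connectives, $P_a$ is the diamond of $R_a$, and
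\[
M,s\models\upd{u}\phi\quad\text{iff}\quad M,s\models\pre(u)\text{ and }M*U,(s,u)\models\phi .
\]
A union formula is true when one of the $\dia{U_i,u_i}\phi$ is.
A formula is \emph{valid} if it is true at every world of every transitive model.

\subsection{Proof system}\label{sec:system}

We call the original system $\sys$ and keep its numbering.
Let $p^u$ be $p$ if $\post(u)(p)=\mathit{no}$, and $\post(u)(p)$ otherwise.
\begin{itemize}
\item[1.] Instances of propositional tautologies.
\item[2.] $B_a(\phi\to\psi)\to(B_a\phi\to B_a\psi)$.
\item[3.] $B_a\phi\to B_aB_a\phi$.
\item[4.] $[U,u](\phi\to\psi)\to([U,u]\phi\to[U,u]\psi)$.
\item[5.] $\upd{u}p\leftrightarrow(\pre(u)\wedge p^u)$.
\item[6.] $\upd{u}\neg\phi\leftrightarrow(\pre(u)\wedge\neg\upd{u}\phi)$.
\item[7.] $\upd{u}(\phi\vee\psi)\leftrightarrow(\upd{u}\phi\vee\upd{u}\psi)$.
\item[8, 9.] $\upd{u}P_a\phi\leftrightarrow\bigl(\pre(u)\wedge\bigvee_{(b,v)\in\Mv_a(u)}P_b\upd{v}\phi\bigr)$.
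\item[10.] From $\phi$ and $\phi\to\psi$ derive $\psi$.
\item[11.] From $\phi$ derive $B_a\phi$.
\item[12.] From $\phi$ derive $[U,u]\phi$.
\item[13.] $\dia{(U_1,u_1)\cup\dots\cup(U_k,u_k)}\phi\leftrightarrow\bigvee_i\dia{U_i,u_i}\phi$.
\end{itemize}
We refer to 8 and 9 together as the \emph{step axiom}.
It is Axiom~9 of the original when $a$ is added at $u$, and Axiom~8 otherwise.
Since $P_a$ is primitive, we count the duality $P_a\phi\leftrightarrow\neg B_a\neg\phi$ as part of Axiom~2; the original leaves it implicit.
Axiom~3 then gives $P_aP_a\phi\to P_a\phi$.
For a class $\C$ of frames, $\sys(\C)$ is the system in which all formulas use only frames from $\C$.

We write \emph{mcs} for maximal consistent set.
A set is an mcs exactly when it contains all theorems, is closed under modus ponens, and contains exactly one of $\phi,\neg\phi$ for each $\phi$.
The \emph{canonical model} has the mcs's as worlds, makes $p$ true at $\Gamma$ when $p\in\Gamma$, and has $\Gamma R_a\Delta$ when $\{\phi\mid B_a\phi\in\Gamma\}\subseteq\Delta$.
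We use three textbook facts, which hold for any system containing 1--3, 10 and 11 \citep[Sections 4.2 and 4.3]{brv}.
Every consistent set extends to an mcs, the canonical model is transitive, and
\begin{equation}\label{eq:exist}
P_a\phi\in\Gamma\quad\text{iff}\quad\phi\in\Delta\text{ for some $\Delta$ with }\Gamma R_a\Delta .
\end{equation}

\section{The warden revisited}\label{sec:examples}

Let $F$ be the frame with one event $u$, which has precondition $\top$ and changes no fluent, and whose only nonempty relations are $O_a^+=O_b=O_c=\{(u,u)\}$.
This is Example~1 of \citet{slk}, with a warden $a$, one resident $b$ and a guard $c$.
Write $D\phi$ for $\phi\vee P_b\phi\vee P_c\phi$.
The step axiom for the warden amounts to
\begin{equation}\label{eq:warden}
\dia{F,u}P_a\phi\leftrightarrow D\dia{F,u}\phi .
\end{equation}

\begin{example}[Soundness fails]\label{eg:unsound}
Take three worlds $s,t,r$, with $p$ true only at $r$.
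Let $R_b$ be the equivalence relation with classes $\{s,t\},\{r\}$, and $R_c$ the one with classes $\{s\},\{t,r\}$.
Then $(s,u)\,Q_a\,(t,u)\,Q_a\,(r,u)$, so $\dia{F,u}P_ap$ is true at $s$.
But $D\dia{F,u}p$ is false at $s$, since $p$ is false at $s$ and $t$.
Thus \eqref{eq:warden} is not valid.

Redefining the update alone cannot help.
Rule~12 applied to $P_aP_ap\to P_ap$ gives, with Axioms 4 and~6,
\[
\dia{F,u}P_aP_ap\to\dia{F,u}P_ap .
\]
By \eqref{eq:warden} and Axiom~5, the system then proves $DDp\to Dp$.
This formula contains no update, and it is false at $s$.
\end{example}

\begin{example}[No reduction exists]\label{eg:nored}
Take worlds $s_0,\dots,s_{n+1}$, with a $b$-arrow from $s_i$ to $s_{i+1}$ for even $i$ and a $c$-arrow for odd $i$.
This model is transitive.
At $s_0$ the formula $\dia{F,u}P_ap$ is true if $p$ holds just at $s_{n+1}$, and false if $p$ holds nowhere.
An EL formula of modal depth at most $n$ has the same value at $s_0$ in both cases.
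Hence no EL formula is equivalent to $\dia{F,u}P_ap$.
\end{example}

\begin{example}[The unrestricted system is inconsistent]
Let $U$ have events $u,v,w$ with precondition $\top$, where $v$ sets $p$ to false and $w$ sets it to true.
Its only nonempty relation is $O_a^+=\{(u,v),(v,w)\}$.
The step axiom makes $\upd{u}P_aP_ap$ equivalent to $\upd{w}p$, and $\upd{u}P_ap$ equivalent to $\upd{v}p$.
By Axiom~5 the first is provable and the second is refutable.
Yet the first provably implies the second, as in Example~\ref{eg:unsound}.
\end{example}

\section{Soundness and completeness by labelling}\label{sec:main}

\begin{theorem}[The original system]\label{thm:main}
Let $\C$ be any class of frames.
\begin{itemize}
\item[(a)] Every $\sys(\C)$-consistent set is true at some world of a transitive model. In particular, $\sys(\C)$ proves every valid formula of its language.
\item[(b)] $\sys(\C)$ is sound if and only if its instances of the step axiom are valid. This is the case when every frame in $\C$ preserves transitivity.
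\end{itemize}
\end{theorem}

A frame preserves transitivity if, for instance, it adds no agent and each $O_a\setminus O_a^-$ is transitive.
So does the warden frame with a single observer $b$, where $Q_a$ is a copy of the reflexive closure of $R_b$.

\subsection{Updating the labels}

Fix $\C$ and work in $\sys(\C)$.
For a set $\Gamma$ of formulas and an event $u$ of a frame $U$, put
\[
\Gamma^u=\{\phi\mid\upd{u}\phi\in\Gamma\}.
\]

\begin{lemma}\label{lem:shift}
Let $\Gamma$ be an mcs. Then $\Gamma^u$ is an mcs if $\pre(u)\in\Gamma$, and is empty otherwise.
\end{lemma}

\begin{proof}
If $\phi\in\Gamma^u$, then $\phi\vee\phi\in\Gamma^u$ by Axiom~7.
This disjunction abbreviates a negation, so $\pre(u)\in\Gamma$ by Axiom~6.
Now let $\pre(u)\in\Gamma$.
By Axiom~6, $\Gamma^u$ contains exactly one of $\phi,\neg\phi$ for each $\phi$.
Hence $\Gamma^u=\{\phi\mid[U,u]\phi\in\Gamma\}$.
This set contains all theorems by Rule~12, and is closed under modus ponens by Axiom~4.
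\end{proof}

\begin{definition}[Labelled model]
A \emph{labelled model} is a Kripke model with an mcs $\Gamma_s$ for each world $s$, such that for all $p$, $a$ and $\phi$:
\begin{itemize}
\item[(L1)] $p\in\Gamma_s$ iff $s\in I(p)$;
\item[(L2)] $P_a\phi\in\Gamma_s$ iff $\phi\in\Gamma_t$ for some $t$ with $sR_at$.
\end{itemize}
\end{definition}

Note that (L2) holds trivially with $\id$ in place of $a$.

\begin{lemma}[Truth]\label{lem:truth}
In every labelled model, $M,s\models\phi$ iff $\phi\in\Gamma_s$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all labelled models at once.
Fluents and $P_a$ are handled by (L1) and (L2), the Boolean cases by maximal consistency, and unions by Axiom~13.

Let $\phi=\upd{u}\psi$.
By the induction hypothesis for the preconditions, the worlds of $M*U$ are the pairs $(t,v)$ with $\pre(v)\in\Gamma_t$.
Label $(t,v)$ with the mcs $\Gamma_t^v$.
Axiom~5 gives (L1).
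The step axiom, (L2) for $M$, and Lemma~\ref{lem:shift} give, in turn,
\begin{align*}
P_a\chi\in\Gamma_t^v
&\iff P_b\upd{w}\chi\in\Gamma_t\text{ for some }(b,w)\in\Mv_a(v)\\
&\iff \chi\in\Gamma_r^w\text{ for some }(b,w)\in\Mv_a(v)\text{ and some $r$ with }tR_br\\
&\iff \chi\text{ is in the label of some $Q_a$-successor of }(t,v).
\end{align*}
So (L2) holds for $Q_a$.
Every label contains $P_aP_a\chi\to P_a\chi$.
Therefore, if $\chi$ is in the last label along a $Q_a$-path, then $P_a\chi$ is in all the earlier ones.
So (L2) also holds for the transitive closure of $Q_a$, and $M*U$ is a labelled model.
The induction hypothesis for $\psi$ in that model, followed by Lemma~\ref{lem:shift}, gives
\[
M,s\models\upd{u}\psi\iff\pre(u)\in\Gamma_s\text{ and }\psi\in\Gamma_s^u\iff\upd{u}\psi\in\Gamma_s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By \eqref{eq:exist}, the canonical model is a labelled model when each world is its own label.
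It is transitive.
Extend the given set to an mcs and apply Lemma~\ref{lem:truth}.

(b) Items 1--3, 10 and 11 are sound on transitive models, and Axiom~13 restates a truth clause.
The formula $\upd{u}\phi$ is false at $s$ if $\pre(u)$ fails there, and otherwise has the value of $\phi$ at $(s,u)$.
This gives Axioms 4--7.
Rule~12 preserves validity because $M*U$ is transitive.

Only the step axiom remains.
Its right side says that $(s,u)$ is a world of $M*U$ with a $Q_a$-successor satisfying $\phi$.
Its left side says the same of the transitive closure of $Q_a$.
So the implication from right to left is always valid, and the converse is valid if $U$ preserves transitivity.
\end{proof}

\subsection{Dropping the closure}

The same proof identifies a logic which the original axioms describe for all frames.
The \emph{one-step semantics} uses $M\circ U$ in place of $M*U$ in the truth clause for updates.
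Let $\sys^\circ$ be $\sys$ with Rule~12 applied only to formulas derived without Axiom~3.

\begin{theorem}[One-step semantics]\label{thm:onestep}
With all frames admitted, $\sys^\circ$ is sound and complete for transitive models under the one-step semantics.
\end{theorem}

\begin{proof}
Let $\sys_0$ be $\sys$ without Axiom~3.
Under the one-step semantics both sides of the step axiom speak of $Q_a$.
The argument for Theorem~\ref{thm:main}(b) thus shows that the theorems of $\sys_0$ hold in all models, transitive or not.
The theorems of $\sys^\circ$ come from these and Axiom~3 by Rules 10 and~11, so they hold in transitive models.

Lemmas~\ref{lem:shift} and~\ref{lem:truth} used Axiom~3 only to pass from $Q_a$ to its closure.
They therefore hold for $\sys_0$ and the one-step semantics.
Every mcs of $\sys^\circ$ is an mcs of $\sys_0$, so Lemma~\ref{lem:truth} applies to the canonical model of $\sys^\circ$, which is transitive.
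\end{proof}

\section{Keeping the closure}\label{sec:full}

We return to the original semantics and admit all frames.
Example~\ref{eg:nored} rules out a reduction to EL, so we reason about the closure by induction along paths.
An invariant for such an induction may depend on the events that have occurred, which formulas cannot in general name.
We therefore use finite tables of formulas, indexed by sequences of events.
These tables occur only inside derivations.

\subsection{Proof system}

Let $\lst=V_1\dots V_n$ be a list of frames, possibly empty, and let $M*\lst=M*V_1*\dots*V_n$.
A \emph{history} is a sequence $\sigma=v_1\dots v_n$ with $v_i$ an event of $V_i$, and $\dia{\sigma}$ stands for $\dia{V_1,v_1}\dots\dia{V_n,v_n}$.
The worlds of $M*\lst$ are the pairs $(s,\sigma)$ with $M,s\models\dia{\sigma}\top$.

\begin{definition}[Assertions and triples]
An \emph{assertion} $X$ over $\lst$ assigns a formula $X(\sigma)$ to each history.
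A world $(s,\sigma)$ of $M*\lst$ \emph{satisfies} $X$ if $M,s\models X(\sigma)$.
A \emph{triple} $\triple{X}{b}{Y}$ consists of two assertions over $\lst$ and an index $b\in\Ag\cup\{\id\}$.
It is \emph{valid} if, for every transitive $M$, each $R_b$-successor in $M*\lst$ of a world satisfying $X$ satisfies $Y$.
\end{definition}

Disjunction of assertions is taken pointwise.
An assertion $X$ over $\lst U$ and an event $v$ of $U$ determine two assertions over $\lst$:
\[
(\dia{v}X)(\sigma)=\dia{\sigma v}\top\wedge X(\sigma v),\qquad
([v]X)(\sigma)=\dia{\sigma v}\top\to X(\sigma v).
\]
The system $\sys^+$ is obtained from $\sys$ by keeping only the right-to-left half of the step axiom and adding four rules.
Each has finitely many premises, and $a$ ranges over agents.
\begin{itemize}
\item[(I1)] From $(\dia{\sigma}\top\wedge X(\sigma))\to Y(\sigma)$ for all $\sigma$, derive $\triple{X}{\id}{Y}$.
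\item[(I2)] Over the empty list, where assertions are formulas: from $X\to B_aY$ derive $\triple{X}{a}{Y}$.
\item[(I3)] For $X,Y,Z$ over $\lst U$: from $\triple{Z}{\id}{Y}$, together with $\triple{\dia{v}(X\vee Z)}{b}{[w]Z}$ for all events $v$ of $U$ and all $(b,w)\in\Mv_a(v)$, derive $\triple{X}{a}{Y}$.
\item[(I4)] If $Y(\tau)=\neg\dia{\tau}\phi$ for all $\tau$: from $\triple{X}{a}{Y}$ derive $X(\sigma)\to\neg\dia{\sigma}P_a\phi$.
\end{itemize}

\subsection{Soundness and completeness}

\begin{theorem}[The original semantics]\label{thm:full}
With all frames admitted, a formula is provable in $\sys^+$ if and only if it is valid on transitive models under sum-product update.
\end{theorem}

\begin{proof}[Proof of soundness]
The part retained from $\sys$ was checked for Theorem~\ref{thm:main}(b).
Rules (I1) and (I2) restate the definition of a valid triple.
The premises of (I3) say that every $Q_a$-successor of a world satisfying $X$ or $Z$ satisfies $Z$, and that every world satisfying $Z$ satisfies $Y$.
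So every nonempty $Q_a$-path that starts in $X$ ends in $Y$.
For (I4), suppose $M,s\models X(\sigma)\wedge\dia{\sigma}P_a\phi$.
Then $(s,\sigma)$ satisfies $X$ and has an $R_a$-successor $(t,\tau)$ with $M,t\models\dia{\tau}\phi$, so the premise is not valid.
\end{proof}

For completeness we work with the mcs's of $\sys^+$.
Lemma~\ref{lem:shift} still holds, since its proof does not use the step axiom.

Define a finite set $\cl(\phi)$ by recursion.
It contains $\phi$ and includes $\cl(\phi')$ for each immediate subformula $\phi'$.
If $\phi=\upd{u}\psi$, it also contains every $P_b\upd{v}\theta$, where $\theta\in\cl(\psi)$, $v$ is an event of $U$, and $b$ is $\id$ or an agent with a nonempty relation in $U$.
Note that $P_a\theta\in\cl(\phi)$ implies $\theta\in\cl(\phi)$.

Fix a consistent formula $\phi_0$ and put $\Sigma=\cl(\phi_0)$.
Let $N$ be the finite model whose worlds are the sets $\Gamma\cap\Sigma$, for $\Gamma$ an mcs.
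A fluent holds at the worlds that contain it.
The relation of $a$ is the transitive closure of the set of pairs $(\Gamma\cap\Sigma,\Delta\cap\Sigma)$ with $\Gamma R_a\Delta$ in the canonical model.

A \emph{point} over $\lst$ is a pair $\xi=(\Gamma,\sigma)$ of an mcs and a history with $\dia{\sigma}\top\in\Gamma$.
Its \emph{label} and \emph{projection} are
\[
\ell(\xi)=\{\phi\mid\dia{\sigma}\phi\in\Gamma\},\qquad\pi(\xi)=(\Gamma\cap\Sigma,\sigma).
\]
By repeated use of Lemma~\ref{lem:shift}, every label is an mcs, the points over $\lst U$ are the pairs $(\xi,v)$ with $\xi$ a point and $\pre(v)\in\ell(\xi)$, and $\ell(\xi,v)=\ell(\xi)^v$.

Let $|X|$ be the set of points $(\Gamma,\sigma)$ with $X(\sigma)\in\Gamma$.
For every set $T$ of projections there is an assertion $Z$ with $|Z|=\pi^{-1}(T)$, namely
\begin{equation}\label{eq:define}
Z(\sigma)=\bigvee_{(s,\sigma)\in T}\Bigl(\bigwedge_{\theta\in s}\theta\wedge\bigwedge_{\theta\in\Sigma\setminus s}\neg\theta\Bigr).
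\end{equation}
The next definition takes the place of a labelled model.

\begin{definition}[Good list]
A list $\lst$ is \emph{good for} $\phi$ if the following hold in $N*\lst$, for all agents $a$.
\begin{itemize}
\item[(G1)] The map $\pi$ sends the points over $\lst$ onto the worlds, and $\ell(\xi)\cap\cl(\phi)$ depends only on $\pi(\xi)$. For $\theta\in\cl(\phi)$ we then write $\theta\in\pi(\xi)$ to mean $\theta\in\ell(\xi)$.
\item[(G2)] A fluent $p\in\cl(\phi)$ holds at a world $x$ iff $p\in x$.
\item[(G3)] If $P_a\theta\in\cl(\phi)$, $xR_ay$ and $\theta\in y$, then $P_a\theta\in x$.
\item[(G4)] A triple $\triple{X}{a}{Y}$ is derivable provided that $\eta\in|Y|$ for all points $\xi,\eta$ with $\xi\in|X|$ and $\pi(\xi)R_a\pi(\eta)$.
\end{itemize}
\end{definition}

A list that is good for $\phi$ is good for its subformulas.
Conditions (G3) and (G4) also hold with $\id$ in place of $a$.
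The first is trivial.
In the second the proviso gives $|X|\subseteq|Y|$, so the premises of (I1) belong to every mcs and are theorems.

\begin{lemma}\label{lem:base}
The empty list is good for $\phi_0$.
\end{lemma}

\begin{proof}
Conditions (G1) and (G2) hold by construction.
If $\Gamma R_a\Delta$ and $\Delta$ contains $\theta$ or $P_a\theta$, then $P_a\theta\in\Gamma$ by \eqref{eq:exist} and Axiom~3.
For $P_a\theta\in\Sigma$, applying this backwards along a path gives (G3).
Under the proviso of (G4), if $X\in\Gamma$ then every canonical $R_a$-successor of $\Gamma$ contains $Y$, so $B_aY\in\Gamma$ by \eqref{eq:exist}.
Thus $X\to B_aY$ is a theorem and (I2) applies.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\lst$ be good for $\upd{u}\psi$. Suppose that, for each event $v$ of $U$ and each world $x$ of $N*\lst$, the formula $\pre(v)$ is true at $x$ iff $\pre(v)\in x$.
Then $\lst U$ is good for $\psi$.
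\end{lemma}

\begin{proof}
(G1) By the supposition, $(\xi,v)$ is a point iff $(\pi(\xi),v)$ is a world of $N*\lst U$.
For $\theta\in\cl(\psi)$ we have $\theta\in\ell(\xi,v)$ iff $\upd{v}\theta\in\pi(\xi)$.

(G2) This follows from Axiom~5 and (G2) for $\lst$.

(G3) Let $P_a\theta\in\cl(\psi)$, and let $(x,v)\,Q_a\,(y,w)$ by the move $(b,w)$, so that $xR_by$.
Suppose $\chi\in(y,w)$, where $\chi$ is $\theta$ or $P_a\theta$.
Then $\upd{w}\chi\in y$, so $P_b\upd{w}\chi\in x$ by (G3) for $\lst$.
The retained half of the step axiom puts $P_a\chi$ in the label of every point projecting to $(x,v)$.
Hence $P_a\theta\in(x,v)$, using Axiom~3 if $\chi=P_a\theta$.
Now apply this backwards along a $Q_a$-path.

(G4) Let $X,Y$ over $\lst U$ satisfy the proviso.
Let $T$ be the set of $R_a$-successors in $N*\lst U$ of worlds in $\pi(|X|)$, and take $Z$ from \eqref{eq:define}.
We derive the premises of (I3).
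The proviso says $|Z|\subseteq|Y|$, so $\triple{Z}{\id}{Y}$ is derivable.

Let $(b,w)\in\Mv_a(v)$, and take points $\xi,\eta$ over $\lst$ with $\xi\in|\dia{v}(X\vee Z)|$ and $\pi(\xi)R_b\pi(\eta)$.
Then $(\xi,v)$ is a point whose projection lies in $\pi(|X|)\cup T$.
If $(\eta,w)$ is a point, its projection is a $Q_a$-successor of that world, and so lies in $T$ by transitivity.
Thus $\eta\in|[w]Z|$, whether or not $(\eta,w)$ is a point.
By (G4) for $\lst$, the triple $\triple{\dia{v}(X\vee Z)}{b}{[w]Z}$ is derivable.
Rule (I3) now gives $\triple{X}{a}{Y}$.
\end{proof}

\begin{lemma}[Truth]\label{lem:fintruth}
If $\lst$ is good for $\phi$, then $N*\lst,x\models\phi$ iff $\phi\in x$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all lists at once.
Fluents are handled by (G2), the Boolean cases by maximal consistency, and unions by Axiom~13.

Let $\phi=P_a\theta$.
If $\phi$ is true at $x$, then $\phi\in x$ by the induction hypothesis and (G3).
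If it is false, then $\theta\notin y$ for every $R_a$-successor $y$ of $x$.
Choose $X$ with $|X|=\pi^{-1}(\{x\})$ by \eqref{eq:define}, and let $Y(\tau)=\neg\dia{\tau}\theta$.
The set $|Y|$ consists of the points whose labels omit $\theta$, so (G4) gives $\triple{X}{a}{Y}$.
Take a point $(\Gamma,\sigma)$ projecting to $x$.
Then $X(\sigma)\in\Gamma$, so $\neg\dia{\sigma}P_a\theta\in\Gamma$ by (I4).
That is, $\phi\notin x$.

Let $\phi=\upd{u}\psi$.
The induction hypothesis for the preconditions lets us apply Lemma~\ref{lem:step}, so $\lst U$ is good for $\psi$.
By the induction hypothesis for $\psi$, the formula $\phi$ is true at $x$ iff $\pre(u)\in x$ and $\psi\in(x,u)$.
By Lemma~\ref{lem:shift} this is equivalent to $\phi\in x$.
\end{proof}

\begin{proof}[Proof of completeness]
Extend $\{\phi_0\}$ to an mcs $\Gamma$.
By Lemmas~\ref{lem:base} and~\ref{lem:fintruth}, $\phi_0$ is true at the world $\Gamma\cap\Sigma$ of the transitive model $N$.
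\end{proof}

\subsection{Decidability}

By soundness, a formula $\phi_0$ satisfiable in a transitive model is consistent.
It therefore has a transitive model with at most $2^{|\cl(\phi_0)|}$ worlds.
Only finitely many agents occur in $\phi_0$, so satisfiability under the original semantics is decidable by a finite search.

\section{Related work and discussion}\label{sec:lit}

Agent-update frames, sum-product update and the system $\sys$ are due to \citet{slk}.
The framework is developed further in \citet{slk23}, whose results we have not examined.
Completeness by reduction goes back to \citet{plaza} and \citet{bms98}, and the book of \citet{dhk} gives a full account.

The closest precedents for Section~\ref{sec:main} are \citet{wangcao}, for public announcements, and \citet{wangaucher}, for action frames.
They treat updates as transitions inside a canonical model, prove completeness for an auxiliary semantics of such transitions, and use a bisimulation to recover the intended semantics.
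Our map $\Gamma\mapsto\Gamma^u$ is their canonical transition.
The saving comes from stating the truth lemma for all labelled models, so that it applies to the updated model directly.
Related reduction-free treatments are given by \citet{motoura} and \citet{hatanosano}.

\citet{balbiani} show that adding standard modal axioms to public announcement logic can produce a nonconservative extension of the underlying modal logic.
The derivation of $DDp\to Dp$ in Example~\ref{eg:unsound} is the same phenomenon for agent updates.
Restricting necessitation, as in Theorem~\ref{thm:onestep}, is a familiar remedy when updates lead out of a class of models.

Section~\ref{sec:full} also builds on known ideas.
The triples are those of \citet{hoare}.
Rule (I3), with one invariant for each history, adapts the action rule for common knowledge of \citet{bms98,bms22}.
Taking a disjunction of reachable worlds as the invariant follows the completeness proof for propositional dynamic logic by \citet{kozenparikh}.
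Another way to accommodate the closure would be to enlarge EL to propositional dynamic logic and reduce to that, as \citet{bek} and \citet{gsl} do for their updates.
Our proof leaves the formulas unchanged and does not rely on completeness of that logic.

\subsection{Discussion}

The choice between Theorems~\ref{thm:onestep} and~\ref{thm:full} depends on what a newcomer should inherit.
Without the closure, the warden believes those true facts that both observers believe.
With it, she believes those true facts that are common belief between them.

We make no claim about the complexity bounds of \citet{slk}.
Their argument for the satisfiability bounds uses the reduction excluded by Example~\ref{eg:nored}, so those bounds need to be reconsidered for the semantics with closure.
We also leave open whether the triples of $\sys^+$ can be replaced by a simple rule on formulas alone.

\end{document}
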